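# ON THE NUMBER OF DEMOGRAPHIC CELLS THAT FORCES APPARENT INVARIANCE

Claude

*Autonomous unpublished manuscript*

Nonoverlapping subpopulations can share the conditional distribution of a manifest variable $Y$ given a matching variable $Z$ even though other subpopulations do not. Meredith and Millsap (1992) called this apparent invariance and gave sufficient conditions for it. We ask how many demographic cells guarantee that it can be found. Let $Y$ take $k$ values, let $Z$ take $m$ values, each possible in every cell, and let $r$ subpopulations be selected freely, and possibly probabilistically, from disjoint sets of cells. It is shown that a selection with a common conditional distribution always exists once there are $(r-1)[m(k-1)+1]+1+(\sigma-1)(m-1)$ cells, where $\sigma$ is the smallest digit sum of $r$ in a prime base. When $k$ is sufficiently large given $r$ and $m$, examples show that this number can be lowered by at most a constant depending on $r$ alone. For every $k\ge2$ and $\sigma>1$, the last term has the correct order in $m$. The examples can be realized under measurement invariance. With two subpopulations and dichotomous $Y$, $m+2$ cells always suffice and $m+1$ almost never do.

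Key words: measurement bias, differential item functioning, apparent invariance, selection functions, Tverberg's theorem.

## Introduction

A study of differential item functioning usually compares several groups on the distribution of a response $Y$ at each level of a matching score $Z$ (Holland & Thayer, 1988). The comparison of real interest conditions on a latent variable $W$, and the two comparisons can disagree (Meredith & Millsap, 1992; Zwick, 1990). Meredith and Millsap noticed that the choice of groups is itself a source of error. Groups are mixtures of finer demographic cells, and particular mixtures may agree although the cells differ. Their Theorems 7 and 8 give linear conditions on the cells under which two such mixtures exist.

In this paper, we determine how far such conditions can be dispensed with when the cells may be allotted freely to $r$ groups. With enough cells, agreeing groups exist whatever the response probabilities are. If $Y$ has $k$ values, $Z$ has $m$ levels, and $d=m(k-1)$, a count of parameters suggests that
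$$N_0=(r-1)(d+1)+1$$
cells should be enough. The problem is to find the excess of the true number over $N_0$.

Two classical results bear on this problem. Tverberg's (1966) theorem equalizes the entire joint distribution of $Y$ and $Z$ with $(r-1)km+1$ cells, an excess of $(r-1)(m-1)$. The topological Tverberg theorem gives an excess of zero when $r$ is a prime power (Bárány, Shlosman, & Szűcs, 1981; Özaydin, 1987; Volovikov, 1996). The latter theorem concerns arbitrary continuous functions of the mixing weights, and it fails for other $r$ (Frick, 2015; Mabillard & Wagner, 2015). Indeed, for such functions the excess is at least about $d/(r+1)$, and so is unbounded in $k$ (Avvakumov, Karasev, & Skopenkov, 2023). Bárány and Soberón (2018) review this literature.

Conditional distributions follow a different law. Let $\sigma$ be the smallest digit sum of $r$ in a prime base. We show that the excess is at most $(\sigma-1)(m-1)$ for every $k$. The coefficient $r-1$ from Tverberg's theorem is thus replaced by one smaller than $\log_2 r$. We then construct examples showing that, for $k$ large given $r$ and $m$, this bound is exact up to an additive constant depending only on $r$.

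## Preliminary Definitions

Let $Y$ take values $y_1,\dots,y_k$, with $k\ge2$, and let $Z$ take values $z_1,\dots,z_m$. The variable $Y$ may be an item score or a pattern of scores. The values $v_1,\dots,v_p$ of a demographic variable $V$, each of positive probability, are called *cells*. The *table* of cell $j$ is the $km$-vector $P_j=\{\mathrm{pr}(y_g,z_h\mid v_j)\}$, and a list of $p$ tables is a *system*. Write
$$b_{jh}=\mathrm{pr}(z_h\mid v_j),\qquad x_{jgh}=\mathrm{pr}(y_g\mid z_h,v_j),\quad g<k.$$
We assume throughout that every $b_{jh}$ is positive.

A selection function $\pi$ admits a member of cell $j$ with probability $\pi_j$. The selected subpopulation has *composition* $\alpha$, the probability vector with $\alpha_j$ proportional to $\pi_j\,\mathrm{pr}(v_j)$. Every probability vector arises in this way. The conditional distribution of $Y$ given $Z$ in the subpopulation is described by the $d$-vector $F(\alpha)$ with elements
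$$F_{gh}(\alpha)=\frac{\sum_j\alpha_jb_{jh}x_{jgh}}{\sum_j\alpha_jb_{jh}}.\tag{1}$$

Fix $r\ge2$. Selection functions are *complementary* if their supports are pairwise disjoint. A *coincidence* is a list of compositions $\alpha^1,\dots,\alpha^r$ with pairwise disjoint supports and $F(\alpha^1)=\dots=F(\alpha^r)$. Unless $F$ is constant, a coincidence is an instance of apparent invariance. Let $N(r,k,m)$ be the least $p$ for which every system of $p$ cells has a coincidence. Every larger system then has one also. Define the *excess* as $E=N(r,k,m)-N_0$.

The smallest digit sum $\sigma$ is also the least number of terms in a representation
$$r=q_1+\dots+q_\sigma\tag{2}$$
in which all the $q_a$ are powers of one prime, with 1 allowed as a power. Thus $\sigma=1$ exactly for prime powers, $\sigma=2$ for $r=6,10,12,14$, and $\sigma=3$ for $r=15$. Using the prime 2 shows that $\sigma\le r-1$ and $\sigma\le\log_2(r+1)$.

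All maps between spaces are continuous. A map is *equivariant* if it commutes with a given group action. The group of permutations of the $r$ subpopulations is denoted by $S_r$, and a real function unchanged by $S_r$ is *symmetric*.

## Basic Theorems

We begin by making the count of parameters precise.

**Theorem 1.** If $p<N_0$, then for any fixed $\{b_{jh}\}$, the arrays $\{x_{jgh}\}$ that admit a coincidence form a set of Lebesgue measure zero. In particular, $E\ge0$.

**Proof.** Fix the supports of $\alpha^1,\dots,\alpha^r$, for which there are finitely many choices. The compositions then have at most $p-r$ free parameters. For each $i\ge2$, pick one cell in the support of $\alpha^i$. By (1), the equations $F(\alpha^i)=F(\alpha^1)$ express the $d$ values $x_{jgh}$ of that cell as smooth functions of the compositions and the values in the unpicked cells. The arrays in question therefore lie in a smooth image of a manifold of dimension at most $(p-r)+(p-r+1)d$. This is less than $pd$ when $p<(r-1)d+r=N_0$. $\square$

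For the upper bound, we divide the subpopulations into families of the sizes in (2). Linear equations will make the average tables of the families equal. A symmetry argument will then make the conditional distributions equal within each family. The first step must leave a solution set rich enough for the second.

We use two published results. Cohomology has coefficients in the integers modulo a prime $\ell$, and $H_c$ denotes cohomology with compact supports.

i. If every fiber of a map $A\to B$ of locally compact Hausdorff spaces has $H_c^t=0$ for all $t\le t_0$, then $H_c^t(A)=0$ for all $t\le t_0$. This follows from the Leray spectral sequence with compact supports (Iversen, 1986).

ii. Suppose that a finite product of cyclic groups of order $\ell$ acts on a compact polyhedron $A$ and on a sphere of dimension $t_0$, and that no point of either is fixed by the whole group. If $A$ is nonempty and its reduced cohomology vanishes in all degrees up to $t_0$, there is no equivariant map from $A$ to the sphere (Volovikov, 1996; see also Hell, 2007).

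Let $K$ be the set of nonnegative $r\times p$ matrices with total one and at most one positive entry in each column. It is a simplicial complex, the join of $p$ sets of $r$ points. Its vertices are the matrices $\mathbf 1_{ij}$ with a single entry of one.

**Lemma 1.** Let $L$ be a linear map from the $r\times p$ matrices to $\mathbb R^D$ with $\sum_iL(\mathbf 1_{ij})=0$ for every $j$, and suppose $p>D$. Then $K_0=\{\xi\in K:L\xi=0\}$ is nonempty, and its reduced cohomology vanishes in all degrees up to $p-D-2$.

**Proof.** A join of $p$ nonempty finite sets is $(p-2)$-connected. This applies to $K$ and settles the case $D=0$.

Let $D\ge1$. For a unit vector $\omega\in\mathbb R^D$, put $K_\omega=\{\xi\in K:\omega'L\xi\ge0\}$. By hypothesis, each column supplies a vertex in $K_\omega$, so the vertices in $K_\omega$ span a join of $p$ nonempty sets. Shrinking the weights of the other vertices to zero, while renormalizing, is a deformation retraction of $K_\omega$ onto that join. The exact sequence of the pair gives
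$$H_c^t(K\setminus K_\omega)=H^t(K,K_\omega)=0,\qquad t\le p-2.$$
Let $A=\{(\xi,\omega):\xi\in K,\ |\omega|=1,\ \omega'L\xi<0\}$. Applying (i) to the projection on $\omega$ gives $H_c^t(A)=0$ for $t\le p-2$.

Dropping the condition $|\omega|=1$ yields a space homeomorphic to $A\times\mathbb R$. This space is also homeomorphic to $(K\setminus K_0)\times\mathbb R^D$. To see this, put $\zeta=L\xi/|L\xi|$, write $\omega=\omega_\perp-c\zeta$ with $\omega_\perp$ orthogonal to $\zeta$ and $c>0$, and send $\omega$ to $\omega_\perp+(\log c)\zeta$. Each factor $\mathbb R$ shifts the degree of $H_c$ by one, so
$$H^t(K,K_0)=H_c^t(K\setminus K_0)=H_c^{t+D-1}(A)=0,\qquad t\le p-D-1.$$
The case $t=0$ shows that $K_0$ is nonempty. The exact sequence of $(K,K_0)$ gives the rest. $\square$

That $K_0$ is nonempty is Bárány's (1982) colorful Carathéodory theorem, from which Sarkaria (1992) derived Tverberg's theorem. Related homological statements appear in Kalai and Meshulam (2005) and Blagojević (2025), and no priority is claimed for the lemma. Blagojević and Blagojević (2026) use groups of the kind in (ii) to count the partitions in Tverberg's affine theorem beyond prime powers. In the next theorem the function to be equalized is not affine.

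**Theorem 2.** For all $r$, $k$, and $m$, $\;E\le(\sigma-1)(m-1)$.

**Proof.** Put $D=(\sigma-1)km$. Since $km=d+m$, the number of cells to be considered is
$$p=N_0+(\sigma-1)(m-1)=D+(r-\sigma)(d+1)+1.\tag{3}$$
Divide the rows into families of sizes $q_1,\dots,q_\sigma$ as in (2), with $\ell$ the prime involved. For $\xi\in K$, let
$$J_a(\xi)=\frac1{q_a}\sum_{i\text{ in family }a}\ \sum_j\xi_{ij}P_j,\qquad L=(J_2-J_1,\dots,J_\sigma-J_1).$$
Because $\sum_iJ_a(\mathbf 1_{ij})=P_j$ for every $a$, Lemma 1 applies. By (3), the reduced cohomology of $K_0$ vanishes up to degree $t_0=(r-\sigma)(d+1)-1$.

Identify each family with a vector space over the integers modulo $\ell$. Let $\Gamma$ be the product of these spaces, acting on the rows by translation within families. Each $J_a$ is unchanged by $\Gamma$, so $\Gamma$ acts on $K_0$. On $K_0$, family $a$ has total mass $q_a/r$. Some family has at least two rows, and at a fixed point those rows would be equal and nonzero. This is impossible in $K$, so there is no fixed point.

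Let $\xi_i$ be row $i$ and $\lambda_i$ its sum. Define
$$\Phi_i(\xi)=\lambda_i\,\bigl(1,F(\xi_i/\lambda_i)\bigr)\in\mathbb R^{d+1},$$
with $\Phi_i=0$ when $\lambda_i=0$. This is continuous because $F$ is continuous and bounded. Subtracting from each $\Phi_i$ its family mean gives an equivariant map from $K_0$ to a vector space of dimension $(r-\sigma)(d+1)$, in which $\Gamma$ fixes only the origin. If the map had no zero, normalizing it would contradict (ii).

At a zero, every $\lambda_i$ equals $1/r$, and the compositions $\alpha^i=r\xi_i$ have a common value of $F$ within each family. An average of tables with a common conditional distribution has that same conditional distribution. The average table of family $a$ is $rJ_a(\xi)$, which does not depend on $a$. Hence $\alpha^1,\dots,\alpha^r$ is a coincidence. $\square$

For $\sigma=1$ the argument reduces to the classical one, and Theorems 1 and 2 meet.

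**Corollary 2.1.** If $r$ is a prime power, $N(r,k,m)=N_0$. In particular, for two subpopulations and dichotomous $Y$, a coincidence always exists with $m+2$ cells and almost never with fewer.

The selection functions constructed in Meredith and Millsap's Theorems 7 and 8 equalize the whole joint distribution of $Y$ and $Z$. They therefore require linearly dependent tables, which for dichotomous $Y$ almost never occur with fewer than $2m+1$ cells. Apparent invariance thus becomes available with about half that number. The next corollary shows that it can conceal real bias among the very groups being compared.

**Corollary 2.2.** Let $p$ be as in (3). Let $W$ take $n\ge2m$ values, with fixed positive probabilities $\mathrm{pr}(w\mid v_j)$. For almost every array $\{\mathrm{pr}(y_g\mid w,v_j)\}$, no $r$ complementary selection functions share a conditional distribution of $Y$ given $W$. Nevertheless, some $r$ of them share a conditional distribution of $Y$ given $Z$.

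**Proof.** Since $(r-1)(n-m)(k-1)\ge\sigma m>(\sigma-1)(m-1)$, we have $p\le(r-1)[n(k-1)+1]$. Apply Theorem 1 with $W$ in place of $Z$, and Theorem 2 with $Z$. $\square$

## Sharpness of the Bound

Assume in this section that $\sigma\ge2$. We construct large systems with no coincidence. We first find weights that distinguish among any $r$ subpopulations drawn from a certain core of cells. These weights depend on all $r$ subpopulations at once, whereas each ratio in (1) depends on only one. We then add auxiliary cells whose masses, in any coincidence, are forced to compute the weights.

### Equivariant Maps

The following lemma uses the degree-zero method of Avvakumov et al. (2023), who treat $S_r$ acting on the vectors with sum zero (see also Bartsch, 1993). We need it for other groups and subspaces, and so include a proof.

**Lemma 2.** Let a subgroup $H$ of $S_r$ act orthogonally on a Euclidean space $U$. Suppose that every subgroup of $H$ of prime power order, including the trivial subgroup, fixes a nonzero vector. Then every finite cell complex whose cells are permuted freely by $H$ has an equivariant map to the unit sphere of $U\oplus U$.

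**Proof.** Regard $U\oplus U$ as the complexification of $U$. Then $H$ preserves the orientation of its unit sphere. For each prime $\ell\le r$, choose a unit vector $\zeta_\ell$ fixed by a Sylow $\ell$-subgroup. After multiplication by complex scalars of modulus one, these vectors have distinct orbits. The size $o_\ell$ of the orbit of $\zeta_\ell$ divides $r!$ and is prime to $\ell$. Hence there are integers $n_\ell$ with $\sum_\ell n_\ell o_\ell=1$.

Write a point of the sphere as $c\zeta_\ell+\zeta_\perp$, with $c$ complex and $\zeta_\perp$ orthogonal to the complex line through $\zeta_\ell$. Let $\psi_\ell$ replace $c$ by $|c|(c/|c|)^{n_\ell}$, leaving $c=0$ unchanged. This self-map of the sphere has degree $n_\ell$, fixes $\zeta_\ell$, and commutes with the stabilizer of $\zeta_\ell$.

Take disjoint caps of a small radius $\delta$ about all points of the chosen orbits. Use polar coordinates $(\theta,\omega)$ about $\zeta_\ell$, with distance scaled so that the antipode has $\theta=1$. On the cap about $\zeta_\ell$, define
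$$\chi(\theta,\omega)=\begin{cases}\psi_\ell(1-2\theta/\delta,\ \omega),&0\le\theta\le\delta/2,\\(2\theta-\delta,\ \omega),&\delta/2\le\theta\le\delta.\end{cases}$$
Carry this definition to the other caps by $H$, and let $\chi$ be the identity elsewhere. Then $\chi$ is continuous and equivariant. Before $\psi_\ell$ is applied, the inner cap covers the sphere once with reversed orientation. The degree of $\chi$ is therefore $1-\sum_\ell n_\ell o_\ell=0$, so $\chi$ is homotopic to a constant by Hopf's theorem.

Define an equivariant map on the vertices of the complex, one orbit at a time. Given an equivariant map on some skeleton, compose it with $\chi$. The result is homotopic to a constant on the boundary of each cell of the next dimension. Extend it over one cell in each orbit, and over the others by equivariance. Induction completes the proof. $\square$

Let the *core* consist of $e$ classes of $\sigma-1$ cells each, where $(\sigma-1)e\ge r$. Let $\Omega$ be the set of matrices $\beta$ whose $r$ rows are probability vectors on the core with disjoint supports. This is a finite complex whose cells, products of disjoint faces of a simplex, are permuted freely by $S_r$.

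Let $u_{ih}(\beta)$ be the mass of row $i$ on class $h$, and let $u_h(\beta)$ be the $r$-vector of these masses. Each $u_h$ has at most $\sigma-1$ positive elements. This property brings the digit sum into the construction.

**Lemma 3.** There is an integer $f$, depending on $r$ but not on $e$, with the following property. There are continuous symmetric functions $c_{\nu h}$ on $\Omega$ such that, for every $\beta$, at least one of the vectors
$$\sum_{h=1}^ec_{\nu h}(\beta)\,u_h(\beta),\qquad \nu=1,\dots,f,\tag{4}$$
has elements that are not all equal. If $\sigma=2$, one may take $f=2$.

**Proof.** Let $T$ be the space of $r$-vectors with sum zero. Let $U(\beta)\subseteq T$ be the span of the vectors $u_h(\beta)$ after each has been centered at its mean. It suffices to find equivariant maps $G_1,\dots,G_f$ from $\Omega$ to $T$ such that, for each $\beta$, some $G_\nu(\beta)$ is not orthogonal to $U(\beta)$. For then $c_{\nu h}=G_\nu'u_h$ is symmetric, and the inner product of $G_\nu$ with (4) is $\sum_hc_{\nu h}^2$. This is positive for some $\nu$, whereas $G_\nu$ is orthogonal to constant vectors.

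For $1\le\rho\le r-1$, let $\mathcal G_\rho$ be the set of $\rho$-dimensional subspaces of $T$ that contain the centered version of some probability vector with at most $\sigma-1$ positive elements. Measure the distance between subspaces by the operator norm of the difference of their orthogonal projections. Each $\mathcal G_\rho$ is compact and depends only on $r$. Every $U(\beta)$ lies in one of these sets.

Fix $U_0\in\mathcal G_\rho$, and let $H$ be its stabilizer in $S_r$. A subgroup of $H$ of prime power order has at least $\sigma$ orbits on $\{1,\dots,r\}$, because its orbit sizes are powers of one prime and sum to $r$. Average over this subgroup the probability vector associated with $U_0$. The average vanishes on some orbit, so its centered version is a nonzero fixed vector in $U_0$. Lemma 2 therefore gives an $H$-equivariant map $\varphi$ from $\Omega$ to the unit sphere of $U_0\oplus U_0$.

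If $\sigma=2$, each class is a single cell. The vectors $u_h(\beta)$ then include positive multiples of all $r$ coordinate vectors, so $U(\beta)=T$ for every $\beta$. The two components of $\varphi$ for $U_0=T$ complete the proof in this case.

In general, choose $0<\delta<1$ smaller than half the distance between any two distinct translates of $U_0$. On the set where $\dim U(\beta)=\rho$, the subspace $U(\beta)$ varies continuously. On that set define
$$G(\beta)=\sum_{\gamma H\in S_r/H}\bigl[\delta-\operatorname{dist}(U(\beta),\gamma U_0)\bigr]^+\ \gamma\varphi(\gamma^{-1}\beta),$$
where $[\,\cdot\,]^+$ denotes the positive part. This map is well defined, bounded, continuous, and $S_r$-equivariant. If $U(\beta)$ is at distance less than $\delta$ from $U_0$, only the term for $H$ survives, and one component of $G(\beta)$ is a nonzero vector in $U_0$. Since $\delta<1$, that vector is not orthogonal to $U(\beta)$.

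To extend $G$, multiply it by the sum of the squared $\rho\times\rho$ minors of the matrix of centered vectors $u_h$. Setting the product equal to zero where $\dim U(\beta)<\rho$ gives a continuous equivariant map on the closed set where $\dim U(\beta)\le\rho$. Extend this map to $\Omega$ by Tietze's theorem, and average over $S_r$ to restore equivariance.

Finitely many of the open balls with centers $U_0$ and radii $\delta$ cover all the sets $\mathcal G_\rho$. Neither the sets nor the radii depend on $e$. Taking the two components of $G$ for each ball gives the required maps. $\square$

### Constructing the Tables

It is convenient to work with ratios of a simple form. A *scheme* consists of a finite set of cells, a number $\varepsilon>0$, sets of cells $B_1,\dots,B_m$, and $d$ ratios
$$\frac{a_{gh}(\alpha)}{1+\varepsilon\,\alpha(B_h)},\qquad g<k,\quad h\le m.\tag{5}$$
Here the $a_{gh}$ are linear forms and $\alpha(B_h)$ is the mass of $\alpha$ on $B_h$. The set $B_h$ may be empty. Coincidences are defined as before, with (5) in place of (1).

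**Lemma 4.** Fix a table $P^0$ with positive elements and a neighborhood of it. If $\varepsilon$ is sufficiently small, any scheme without a coincidence yields a system without a coincidence, having the same cells and all its tables in that neighborhood.

**Proof.** Let $b_h^0$ and $x_{gh}^0$ be the marginal and conditional probabilities of $P^0$. Let $I_{jh}$ indicate that $j\in B_h$, and let $a_{jgh}$ be the coefficient of $\alpha_j$ in $a_{gh}$. Put
$$b_{jh}=\frac{b_h^0(1+\varepsilon I_{jh})}{c_j},\qquad x_{jgh}=x_{gh}^0+\frac{\delta\,a_{jgh}}{1+\varepsilon I_{jh}},$$
where $c_j$ makes $\sum_hb_{jh}=1$. For small $\varepsilon$, and then small $\delta>0$, these define tables in the neighborhood. Let $\tilde\alpha$ be the composition proportional to $\{\alpha_j/c_j\}$. Substitution in (1) gives
$$F_{gh}(\alpha)=x_{gh}^0+\delta\,\frac{a_{gh}(\tilde\alpha)}{1+\varepsilon\,\tilde\alpha(B_h)}.$$
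Since $\alpha$ and $\tilde\alpha$ have the same support, a coincidence of the system would give one of the scheme. $\square$

Put $C=(r-1)(f+1)$, with $f$ as in Lemma 3. The next lemma is the main step. It repeatedly uses the fact that one of $r$ disjoint supports must miss any given $r-1$ cells. This use of the pigeonhole principle comes from the constraint method (Blagojević, Frick, & Ziegler, 2014; Gromov, 2010). Here it is made to carry out arithmetic.

**Lemma 5.** Suppose $(\sigma-1)e>C$. There is an integer $\tau=\tau(r,e)$ such that, for every $\varepsilon>0$, there is a *block* of $\tau$ ratios and
$$(r-1)\tau+(\sigma-1)e-C$$
cells, including the core, with the following properties.

i. Each numerator is a linear form in the masses of these cells. Each denominator is either 1 or $1+\varepsilon\,\alpha(\text{class }h)$ for some $h\le e$.

ii. If $r$ compositions on any set of cells containing the block have disjoint supports and agree on these ratios, then none of them gives any mass to the block.

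**Proof.** We introduce cells and ratios in stages. At each stage, $\alpha^1,\dots,\alpha^r$ are compositions with disjoint supports that agree on all ratios introduced so far.

Begin with the core and one ratio, the total mass on the core divided by 1. The restrictions of the $\alpha^i$ to the core then form a matrix $\beta$ with equal row sums. Thus $\beta$ lies in the cone $\widehat\Omega$ of nonnegative multiples of members of $\Omega$. The functions $u_{ih}$ extend linearly to this cone.

*Two devices.* Each of the following devices adds one ratio and $r-1$ new cells. Let $\eta$ denote the total mass on the new cells. Then $\eta(\alpha^i)\ge0$ for all $i$, with equality for at least one $i$. Let $a$ be a linear form in the masses of earlier cells.

(M) Add the ratio $(a+\eta)/1$. Its common value is at least every $a(\alpha^i)$ and equals one of them. Hence
$$(a+\eta)(\alpha^i)=\max_{i'}a(\alpha^{i'})\quad\text{for every }i.\tag{6}$$

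(P) Suppose that $a$ is already forced to take a common value $s\ge0$ at $\alpha^1,\dots,\alpha^r$. Add the ratio
$$\frac{a(\alpha)+\varepsilon\,\eta(\alpha)}{1+\varepsilon\,\alpha(\text{class }h)}.$$
At a composition with $\eta=0$, this is at most $s$. At a composition missing class $h$, which exists because $\sigma-1<r$, it is at least $s$. Its common value is therefore $s$, and so
$$\eta(\alpha^i)=s\,u_{ih}(\beta)\quad\text{for every }i.\tag{7}$$

*Attainable functions.* Call $\psi:\widehat\Omega\to\mathbb R^r$ *attainable* if some finite sequence of devices and some linear form $a$, both chosen without reference to $\varepsilon$, force $a(\alpha^i)=\psi_i(\beta)$ for all $i$. Call a real function $s$ attainable if $(s,\dots,s)$ is.

The columns of $\beta$ are attainable. Linear combinations of attainable functions are attainable, since sequences of devices can be concatenated. By (6), $\max_i\psi_i$ is attainable whenever $\psi$ is. By (7), $su_h$ is attainable whenever $s$ is attainable and nonnegative.

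For $t\ge1$, let $\mathcal S_t$ be the vector space of attainable real functions that are continuous, symmetric, and positively homogeneous of degree $t$. The function
$$R=\sum_{h=1}^e\max_iu_{ih}$$
belongs to $\mathcal S_1$ and is positive on $\Omega$. Each $u_h$ is nonnegative and has a zero element, so for any real $s$,
$$\sum_{h=1}^e\max_i\,(s\,u_{ih})=s^+R.\tag{8}$$
Induction using (8) gives $R^t\in\mathcal S_t$. If $s\in\mathcal S_t$, compactness of $\Omega$ gives a constant $c>0$ with $s+cR^t\ge0$. By subtraction, $su_h$ is attainable whatever the sign of $s$. Applying (8) to $s$ and to $-s$ now shows that $s^+R$ and $sR$ both belong to $\mathcal S_{t+1}$.

*Density.* It follows that the functions $s/R^t$ on $\Omega$, with $t\ge1$ and $s\in\mathcal S_t$, form a vector space $\mathcal L$ that contains the constants and is closed under positive parts.

This space also separates the orbits of $S_r$. For distinct core cells $j$ and $j'$, the functions
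$$M_j=\max_i\beta_{ij},\qquad M_{jj'}=\max_i(\beta_{ij}+\beta_{ij'})$$
belong to $\mathcal S_1$. Since $\sum_jM_j=r$ on $\Omega$, their quotients by $R$ determine $R$, and hence determine the functions themselves. Now $M_j$ is the one entry of column $j$ that can be positive. Two columns with positive entries have them in the same row exactly when $M_{jj'}=M_j+M_{j'}$. Thus $\beta$ is determined up to the order of its rows.

By the lattice form of the Stone–Weierstrass theorem, applied to $\Omega/S_r$, the space $\mathcal L$ is uniformly dense in the continuous symmetric functions on $\Omega$.

*Completion of the block.* Because $\Omega$ is compact, the conclusion of Lemma 3 survives sufficiently small uniform changes in the $c_{\nu h}$. We may therefore take $c_{\nu h}=s_{\nu h}/R^t$, with $s_{\nu h}\in\mathcal S_t$ and a common $t$. The $f$ functions $\sum_hs_{\nu h}u_h$ are attainable. By homogeneity, at every nonzero $\beta\in\widehat\Omega$ one of them has unequal elements.

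Include the devices needed to attain these functions, and add the $f$ attaining forms as ratios with denominator 1. Agreement on these ratios forces $\beta=0$. Taking the devices in order, (6) and (7) then show that every $\eta$ vanishes. This proves (ii).

If $\tau$ is the total number of ratios, there are $\tau-f-1$ devices. The number of cells is $(\sigma-1)e+(r-1)(\tau-f-1)$, as stated. $\square$

### The Lower Bound

A block has more cells than the $r-1$ per ratio that the count of parameters allows. Its surplus grows by $\sigma-1$ with each new denominator, while the cost $C$ stays fixed. Surpluses can also be added across blocks, much as Blagojević, Frick, and Ziegler (2019) combine continuous examples by joins.

**Theorem 3. (Digit Sum Law).** Suppose $\sigma\ge2$. The constant $C$ depends only on $r$ and may be taken as $3(r-1)$ when $\sigma=2$.

I. For every $m$ there is a $k_0(r,m)$ such that, for all $k\ge k_0(r,m)$,
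$$(\sigma-1)(m-1)-C\ \le\ E\ \le\ (\sigma-1)(m-1).$$

II. For fixed $r$, $E/m\to\sigma-1$ as $k$ and $m$ both tend to infinity, at any relative rates.

III. There is an integer $\kappa(r)$ such that $E\ge\lfloor m/\kappa(r)\rfloor$ for every $k\ge2$ and every $m$.

**Proof.** The upper bounds come from Theorem 2.

Suppose that $Q\ge0$ copies of the block in Lemma 5, on disjoint sets of cells, have been placed among the $d$ ratios of a scheme. Give each unused ratio $r-1$ new cells of its own, and take their total mass as its numerator. Finally, add $r-1$ spare cells. The number of cells is
$$N_0-1+Q[(\sigma-1)e-C].$$

In a coincidence, the blocks receive no mass. Each remaining ratio vanishes at some $\alpha^i$, hence at all of them, so its cells receive no mass either. This leaves $r-1$ spare cells to hold $r$ disjoint nonempty supports, which is impossible. By Lemma 4,
$$E\ge Q[(\sigma-1)e-C].\tag{9}$$

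It remains to place the blocks. Each level of $Z$ holds $k-1$ ratios with a common denominator.

For I, if $(\sigma-1)(m-1)\le C$, take $Q=0$. Otherwise take $Q=1$ and $e=m-1$. Let $B_h$ be class $h$ for $h<m$, and let $B_m$ be empty. The block fits once $k>\tau(r,m-1)$.

For II, fix $e$ with $(\sigma-1)e>C$. When $k>\tau(r,e)$, a block fits in $e+1$ levels, so we may take $Q=\lfloor m/(e+1)\rfloor$. By (9), the lower limit of $E/m$ is at least $[(\sigma-1)e-C]/(e+1)$. Now let $e$ increase.

For III, take the least $e$ with $(\sigma-1)e>C$, and put $\kappa(r)=\tau(r,e)$. Giving each ratio a level of its own permits $Q=\lfloor m/\kappa(r)\rfloor$ for any $k\ge2$. $\square$

For six subpopulations and large $k$, the excess thus lies between $m-16$ and $m-1$, whereas Tverberg's theorem gives only $E\le5(m-1)$. For fifteen subpopulations and large $k$, it is $2m$ up to a bounded error. For sixteen it is zero.

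Some restriction on $k$ is necessary in I and II. Sixteen agreeing subpopulations include fifteen, so Corollary 2.1 gives $N(15,2,m)\le15(m+1)+1$. Hence $E\le m+1$ when $r=15$ and $Y$ is dichotomous.

## The Measurement Invariant Case

The tables in Theorem 3 were constructed without reference to a latent variable. We now show that they require no bias, and only arbitrarily small differences in the distribution of $W$.

**Theorem 4.** Let $W$ take $n$ values, and fix probabilities $\mathrm{pr}(y_g,z_h\mid w)$ common to all cells, so that $\{Y,Z\}$ is measurement invariant. Suppose that the $km\times n$ matrix of these probabilities has rank $km$. Let $\mu^0$ be any distribution of $W$ with positive elements. Then the systems establishing the lower bounds in Theorem 3 can be generated by this model, with the distribution of $W$ in every cell arbitrarily close to $\mu^0$.

**Proof.** The matrix defines a linear map onto $\mathbb R^{km}$ that preserves the sum of the elements. It therefore carries any neighborhood of $\mu^0$ among distributions onto a neighborhood of the corresponding table $P^0$ among tables. No row of the matrix is zero, so $P^0$ has positive elements. Use this neighborhood in Lemma 4. The sizes in Lemma 5 do not depend on $\varepsilon$, so the bounds are unchanged. $\square$

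As an example, let $Z$ be the number correct on $m-1$ Rasch items. Let $Y$ be the response pattern on $t$ further two-parameter logistic items with slopes $a_1,\dots,a_t$, so that $k=2^t$. Under local independence,
$$\mathrm{pr}(y,z\mid w)=A(y,z)\,B(w)\exp\Bigl\{\Bigl(z+\sum_{q=1}^ta_qy_q\Bigr)w\Bigr\},$$
where $y_q$ is the score on item $q$ and the functions $A$ and $B$ are positive. For almost all slopes, the $km$ coefficients of $w$ are distinct. A nontrivial combination of $km$ such exponentials has at most $km-1$ real zeros, so the rank condition holds if $W$ takes at least $km$ values. In the resulting systems every item is unbiased, yet every comparison of $r$ complementary subpopulations shows some difference in the distribution of $Y$ given $Z$.

## Discussion

Meredith and Millsap obtained apparent invariance from special relations among the cells. Once the allotment of cells is free and their number is large enough, no special relation is needed. With a dichotomous item and ten score levels, 12 cells guarantee two agreeing subpopulations, 23 guarantee three, and 65 guarantee six. The corresponding numbers from Tverberg's theorem are 21, 41, and 101. Beyond these thresholds, the fact that agreeing subpopulations can be found says nothing about bias.

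The results concern population distributions and freely chosen selection functions, which may subsample cells or omit them. They do not imply that groups specified in advance will agree. No number of cells could ensure that, since every cell on one side of a prescribed division might outperform every cell on the other at each score level.

The digit sum enters the two bounds for the same reason: a group of prime power order has at least $\sigma$ orbits on $r$ subpopulations. In Theorem 2, equating the score distributions of $\sigma$ families costs $(\sigma-1)(m-1)$ additional cells. In Lemma 3, a class of $\sigma-1$ cells is too small to reach every orbit. Theorem 3 shows that for large $k$ no other argument can reduce this cost by more than a constant depending on $r$.

Three questions remain open. We have not determined the best additive constant. The approximation step in Lemma 5 gives no explicit value for $k_0$ or $\kappa$, and the examples may be far larger than any operational test. Finally, for dichotomous $Y$ and $r$ not a prime power, the excess is shown to be of order $m$, but its leading coefficient is unknown.
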